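# Minimizing Group Walk Centrality within a Constant Factor in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graph with $n$ vertices and $m$ edges, the group walk centrality $H(S)$ of a vertex set $S$ is the mean time a random walk started from the stationary distribution takes to reach $S$. The MinGWC problem asks for $k$ vertices with minimum $H(S)$. The known greedy algorithms make $k$ passes over the graph and approximate only the decrease of $H$ from the best single vertex. We give a randomized algorithm that returns exactly $k$ vertices whose centrality is, with high probability, within an absolute constant factor of the optimum. For every $k$ it runs in time $m\,\mathrm{polylog}(nW)$, where $W$ is the ratio of the largest to the smallest edge weight. It applies to every connected undirected graph. It also applies to every finite irreducible Markov chain, reversible or not, with the stationary transition frequencies as edge weights. The constant is very large, so the result is theoretical. We also show that the exact greedy algorithm can miss the optimum by a factor $\Omega(n^{4/3})$ on unweighted trees, and that MinGWC has no polynomial-time approximation scheme unless P = NP.

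## 1 Introduction

Random walks provide a natural way to measure how accessible a part of a network is. The basic quantity is the hitting time $H_{iS}$, the expected number of steps a walker needs to get from vertex $i$ to a vertex set $S$. Since it takes all paths into account, its averages are used as centrality measures for vertices and for groups [16, 19].

Xia, Xu, Zhang and Zhang [19] studied the average under the stationary distribution $\pi$, namely $H(S)=\sum_i\pi_iH_{iS}$, and called it group walk centrality (GWC). Motivated by the placement of sensors and resources, they posed the problem MinGWC of minimizing $H(S)$ over groups of size $k$. They proved that the problem is NP-hard and that $H$ is monotone and supermodular. They also gave two greedy algorithms for undirected graphs, the faster of which takes $\widetilde O(km\epsilon^{-2})$ time.

**Motivations.** The aim of this line of work is to find a nearly optimal group in nearly linear time, and the greedy algorithms fall short in two ways. First, their guarantee concerns the difference $H(\{u^*\})-H(S)$, where $u^*$ is the best single vertex. It says little about $H(S)$ when a group is much better than one vertex, which is the case where groups matter. Second, their running time grows linearly with $k$.

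For the shortest-path analogue, the $k$-median problem, Thorup [18] achieved a constant factor in nearly linear time. His methods do not apply here, because $H_{iS}$ is not the distance from $i$ to a nearest member of $S$. A walker may reach a group quickly although each member is hard to reach.

**Contributions.** We achieve both goals together, without assuming reversibility. The main contributions are as follows.

- We give an algorithm **ConstMinGWC** that, with high probability, returns exactly $k$ vertices with GWC at most an absolute constant times the optimum. It runs in time $m\,\mathrm{polylog}(nW)$ for every $k$, on any connected undirected or Eulerian directed graph with weight ratio $W$ (Theorem 6.1). The constant is astronomically large, and we have not tried to reduce it.
- We extend the result to every finite irreducible Markov chain, given a bound $W$ on the ratio of its stationary transition frequencies. Within the same time bound we can also treat all $k$ at once (Corollary 6.2).
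- We show that the factor cannot be arbitrarily close to $1$ unless P = NP, and that the ratio of the exact greedy algorithm can be $\Omega(n^{4/3})$ already for $k=3$ (Theorems 4.1 and 4.2).

The algorithm starts from the whole vertex set and repeatedly halves the surplus $|S|-k$. Removing vertices multiplies the centrality by a constant, so the loss must be repaired at every stage. Our main structural result (Theorem 5.5) gives two alternatives. Either the whole surplus can be removed cheaply, or most optimal vertices lie alone in well-separated regions around members of $S$. In the second case we move each member to the most central vertex of its region and add a few more vertices. This restores a fixed ratio to the optimum, so losses do not accumulate.

## 2 Preliminaries

In this section, we fix notation and collect the standard tools that we use.

### 2.1 Notations

We write $S+v$ and $S-v$ for $S\cup\{v\}$ and $S\setminus\{v\}$, and $e_v$ for a standard basis vector. The Euclidean norm is $|\cdot|$. The vector $\pi_Z$ equals $\pi$ on $Z$ and is zero elsewhere, and $\pi(Z)$ is the sum of its entries.

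An *estimate* of $x\ge0$ is a number in $[0.99x,1.01x]$. "With high probability" means with probability at least $1-n^{-c}$ for any fixed $c$. Running times count arithmetic operations, and $\widetilde O(\cdot)$ hides powers of $\log(nW)$.

### 2.2 Graph and Laplacian Matrix

Let $\mathcal G=(V,E,w)$ be a strongly connected directed graph with $n$ vertices, $m$ arcs and positive weights, and let $W=w_{\max}/w_{\min}$. Loops are allowed. We assume that $\mathcal G$ is *Eulerian*: each vertex has equal weighted in-degree and out-degree. An undirected edge is regarded as two opposite arcs.

Scale the weights to have sum $1$. The random walk then has stationary distribution $\pi_u=\sum_vw_{uv}$ and transition probabilities $P_{uv}=w_{uv}/\pi_u$. Every finite irreducible chain arises in this way, with $w_{uv}=\pi_uP_{uv}$. A star marks quantities of the reversed walk, which has weights $w_{vu}$.

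The Laplacian $L=\mathrm{diag}(\pi)(I-P)$ has zero row and column sums, and $L^*=L^\top$. It satisfies
$$f^\top Lf=\tfrac12\sum_{(u,v)\in E}w_{uv}(f_u-f_v)^2=|\nabla f|^2,$$
where $\nabla$ is a suitably weighted incidence matrix. Hence
$$\|x\|^2:=x^\top L^\dagger x=|\nabla L^\dagger x|^2 \tag{1}$$
defines a norm on vectors with zero sum.

**Lemma 2.1 (Solver [7]).** *Given a vector $y$ with zero sum and $\delta\in(0,1/2)$, one can compute with high probability, in time $m\,\mathrm{polylog}(nW/\delta)$, a vector $f$ with $|\nabla(f-L^\dagger y)|\le\delta|\nabla L^\dagger y|$.*

**Lemma 2.2 (JL Lemma [1]).** *Fix polynomially many vectors in $\mathbb R^m$. With high probability, multiplication by a normalized random sign matrix with $O(\log n)$ rows preserves all their squared lengths within a factor $1\pm0.001$.*

### 2.3 Random Walk and Capacity

See [2] for background. For nonempty $S$, let $T_S$ and $T_S^+$ be the first times $t\ge0$ and $t\ge1$ at which the walk $X_t$ is in $S$. Let $G_S$ be the inverse of $L$ with the rows and columns of $S$ deleted, padded with zeros.

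The number $G_S(x,y)\pi_y$ is the expected number of visits to $y$ before $T_S$, starting from $x$. Thus the entries of $G_S$ are nonnegative and decrease as $S$ grows. Also $G_S(x,y)\le G_S(y,y)$ and $G_S^*=G_S^\top$. The vector of hitting times is $h_S=G_S\pi$, and
$$H(S)=\pi^\top G_S\pi .$$
In particular, $H$ is unchanged by reversal. Block inversion gives the marginal gain of $v\notin S$:
$$\Delta(v,S):=H(S)-H(S+v)=\frac{h_S(v)\,h_S^*(v)}{G_S(v,v)}. \tag{2}$$
Since $\Delta(v,S)=\mathbb E_\pi\max(T_S-T_v,0)$, gains decrease as $S$ grows. This is supermodularity.

For a single absorbing vertex, $G_{\{v\}}(x,y)=(e_x-e_v)^\top L^\dagger(e_y-e_v)$. Therefore
$$\pi_Z^\top G_{\{v\}}\pi_Z=\|\pi_Z-\pi(Z)e_v\|^2. \tag{3}$$
The commute time is $R(u,v)=G_{\{v\}}(u,u)=\|e_u-e_v\|^2$.

For nonempty $F$ and $s\notin F$, the *capacity* is
$$\mathrm{cap}(s,F)=\pi_s\,\mathbb P_s(T_F<T_s^+)=1/G_F(s,s).$$
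It is increasing and subadditive in $F$, and unchanged by reversal. Note that $\mathrm{cap}(s,\{v\})=1/R(s,v)$.

**Lemma 2.3.** *Let $F$ be nonempty, $s\notin F$ and $v\in V$.*

*(a) If $\mathbb P_y(T_F<T_s)\ge\epsilon>0$ for all $y$ in a nonempty set $Y$, then $\mathrm{cap}(s,Y)\le\mathrm{cap}(s,F)/\epsilon$.*

*(b) $\mathbb P_s(T_F\le T_v)\le R(s,v)\,\mathrm{cap}(s,F)$.*

*(c) $G_F(s,s)\le R(s,v)+G_F(v,v)$. In particular, $R$ obeys the triangle inequality.*

*Proof.* Part (a) is the strong Markov property at the first visit to $Y$.

For (b), let $v\ne s$ and consider the first excursion from $s$ that meets $F+v$. It meets $F$ with probability $\mathrm{cap}(s,F)/\mathrm{cap}(s,F+v)$, and the denominator is at least $1/R(s,v)$.

For (c), count the visits to $s$ before and after $T_v$. This gives $G_F(s,s)\le R(s,v)+G_F(v,s)$, and $G_F(v,s)=G_F^*(s,v)\le G_F(v,v)$. ∎

### 2.4 Excursions

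For nonempty $A$, let $\mathbb N_A=\sum_{a\in A}\pi_a\mathbb P_a$, viewed as a measure on paths stopped at $T_A^+$. We write $\mathbb N_A[\,\cdot\,]$ for its integral. Two facts follow by writing the weight of a path as a product.

- Reversing paths turns $\mathbb N_A$ into $\mathbb N_A^*$.
- The excursions with a marked interior visit to $x\notin A$ have total measure $\pi_x$. Seen from the mark, the past and the future are independent reversed and forward walks from $x$, stopped at $A$.

Let $N_Z$ count the interior visits to $Z$. Summing over pairs of visits gives
$$\pi_Z^\top G_A\pi_Z=\mathbb N_A\big[N_Z(N_Z+1)/2\big],\qquad\text{and so}\qquad \mathbb N_A[N_V^2]\le2H(A). \tag{4}$$

## 3 Connections between the Centralities of Different Groups

In this section, we bound the cost of removing vertices from a group and relate it to the centrality of any other group. We then connect GWC with the walk centrality of single vertices.

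### 3.1 Loads and Prices

Fix a group $S$ with $|S|\ge2$. For $s\in S$, define
$$\phi_s(x)=\mathbb P_x(X_{T_S}=s),\qquad \mu_s=\pi^\top\phi_s,\qquad \bar\mu_s=\max(\mu_s,\mu_s^*),\qquad c_s=\mathrm{cap}(s,S-s).$$
We call $\bar\mu_s$ the *load* of $s$ and $p_s=\bar\mu_s^2/c_s$ its *price*. Let $\sigma_S(u)$ be the sum of the $u$ smallest prices. For a group other than $S$ we add a superscript, as in $\mu_a^A$.

The Schur complement $M$ of $L$ on $S$ has diagonal entries $c_s$ and off-diagonal entries $-c_{st}$, where $c_{st}=\pi_s\mathbb P_s(X_{T_S^+}=t)$. Its row and column sums vanish.

**Lemma 3.1.** *Let $D\subsetneq S$, and put $\kappa_s=\sum_{t\in S\setminus D}c_{st}$ for $s\in D$. With the convention $1/0=\infty$,*
$$\sum_{s\in D}\frac{\mu_s\mu_s^*}{c_s}\ \le\ H(S\setminus D)-H(S)\ \le\ 2\sum_{s\in D}\frac{\bar\mu_s^2}{\kappa_s}.$$

*Proof.* Block inversion gives
$$G_{S\setminus D}=G_S+\sum_{s,t\in D}(M_{DD}^{-1})_{st}\,\phi_s\phi_t^{*\top}.$$
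So the middle term equals $\mu_D^\top y$, where $y=M_{DD}^{-1}\mu_D^*$.

The matrix $M_{DD}^{-1}$ is the restriction of $G_{S\setminus D}$ to $D$. It is nonnegative, and its diagonal entries are at least $G_{S-s}(s,s)=1/c_s$. This proves the lower bound.

For the upper bound, use $2y_sy_t\le y_s^2+y_t^2$ and the vanishing row and column sums of $M$:
$$\tfrac12\sum_{s\in D}\kappa_sy_s^2\le y^\top M_{DD}\,y=y^\top\mu_D^*.$$
Let $\Sigma=\sum_{s\in D}\bar\mu_s^2/\kappa_s$. The Cauchy–Schwarz inequality gives first $\sum\kappa_sy_s^2\le4\Sigma$, and then $\mu_D^\top y\le2\Sigma$. ∎

For $\beta\in[1/2,1)$, let
$$Z_s(\beta)=\{x:\phi_s(x)>\beta\text{ and }\phi_s^*(x)>\beta\}.$$
This set contains $s$. The sets for different $s$ are disjoint, because $\sum_s\phi_s=1$. Apply Lemma 2.3(a) with $F=S-s$ to $\{\phi_s\le\beta\}$, and for the reversed walk to $\{\phi_s^*\le\beta\}$. Subadditivity then gives
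$$\mathrm{cap}\big(s,V\setminus Z_s(\beta)\big)\le\frac{2c_s}{1-\beta}. \tag{5}$$

### 3.2 Comparison of Two Groups

The next lemma says that the load of a vertex comes from nearby loops, up to an error paid for by the centrality of the group.

**Lemma 3.2.** *Let $A$ be a nonempty group and $A_0\subseteq A$. For each $a\in A_0$, let $F_a$ be a nonempty set with $A-a\subseteq F_a\subseteq V-a$, and put*
$$\lambda_a=\sum_x\pi_x\,\mathbb P_x(T_a<T_{F_a})\,\mathbb P_x^*(T_a<T_{F_a})\ \le\ \pi(V\setminus F_a).$$
*Then*
$$\sum_{a\in A_0}\frac{(\bar\mu_a^A-\lambda_a)^2}{\mathrm{cap}(a,F_a)}\le4H(A).$$

*Proof.* Let $E_a$ be the set of excursions from $A$ that end at $a$ and meet $F_a$, possibly at their first vertex. By reversal, $\mathbb N_A(E_a)=\mathrm{cap}(a,F_a)$.

An excursion that ends at $a$ and avoids $F_a$ must also start at $a$. Marking an interior visit therefore gives
$$\mu_a^A-\lambda_a=\mathbb N_A[N_V\mathbf 1_{E_a}].$$
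The sets $E_a$ are disjoint. By the Cauchy–Schwarz inequality and (4),
$$\sum_a\frac{(\mu_a^A-\lambda_a)^2}{\mathrm{cap}(a,F_a)}\le\sum_a\mathbb N_A[N_V^2\mathbf 1_{E_a}]\le2H(A).$$
Adding the same bound for the reversed walk completes the proof. ∎

**Theorem 3.3.** *Let $|S|\ge2$, and let $O$ be any nonempty group. Then*
$$\sum_{s\in S\setminus O}\frac{\bar\mu_s^2}{\mathrm{cap}(s,(S\cup O)-s)}\le8\big(H(S)+H(O)\big). \tag{6}$$
*If $|O|<|S|$, then*
$$\sigma_S(|S|-|O|)\le32\big(H(S)+H(O)\big). \tag{7}$$

*Proof.* Let $U=S\cup O$. Apply Lemma 3.2 with $A=S$, $A_0=S\setminus O$ and $F_s=U-s$. Here $\lambda_s$ is at most both $\mu_s^U$ and $\mu_s^{U*}$. The lower bound of Lemma 3.1, for the removal of $S\setminus O$ from $U$, gives
$$\sum_{s\in S\setminus O}\lambda_s^2/c_s^U\le H(O).$$
Now (6) follows from $\bar\mu_s^2\le2\lambda_s^2+2(\bar\mu_s-\lambda_s)^2$.

At least $|S|-|O|$ of the disjoint sets $Z_s(1/2)$ avoid $O$. For each such $s$ we have $s\notin O$, and $\mathrm{cap}(s,U-s)\le4c_s$ by (5). This proves (7). ∎

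### 3.3 Connection with Walk Centrality

For $v\in Z$, the quantity in (3), divided by $\pi(Z)$, is the walk centrality of $v$ for the walk observed only on $Z$. We show that GWC controls it when $Z$ is mostly served by one vertex.

**Lemma 3.4.** *Let $a\in A$, and suppose that $\phi_a^A\ge1/2$ and $\phi_a^{A*}\ge1/2$ on $Z$. Then*
$$\pi_Z^\top G_{\{a\}}\pi_Z\le5\,\pi_Z^\top G_A\pi_Z .$$

*Proof.* Note that $Z$ avoids $A-a$. Cut an excursion from $\{a\}$ into pieces at its visits to $A$. Call a piece *active* if it has an interior visit to $Z$. Suppose there are $r$ active pieces, with $N_1,\dots,N_r$ such visits, and put $Y_i=N_i(N_i+1)/2$.

Marking visits as in (4) gives $\pi_Z^\top G_A\pi_Z=\mathbb N_{\{a\}}[\sum_iY_i]$. By (4) and the Cauchy–Schwarz inequality,
$$\pi_Z^\top G_{\{a\}}\pi_Z\le\mathbb N_{\{a\}}\Big[r\sum_iY_i\Big].$$

Once a piece has an interior visit to $Z$, it ends at $a$ with conditional probability at least $1/2$, and is then the last piece. Hence, given the path up to the end of any piece, the expected number of later active pieces is at most $2$. Thus
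$$\mathbb N_{\{a\}}\Big[\sum_i(r-i)Y_i\Big]\le2\,\mathbb N_{\{a\}}\Big[\sum_iY_i\Big].$$
Reversal gives the same bound with $i-1$ in place of $r-i$. Since $r=1+(r-i)+(i-1)$, the lemma follows. ∎

## 4 Minimizing Group Walk Centrality

In this section, we state the problem and show what cannot be expected of approximation schemes and of the greedy algorithm.

### 4.1 Problem Formulation

**Problem 1 (MinGWC [19]).** Given $\mathcal G$ and an integer $1\le k<n$, find a group of size $k$ that attains $\mathrm{OPT}_k=\min_{|S|=k}H(S)$.

### 4.2 Hardness of Approximation

The vertex cover reduction of [19] can be made to preserve approximations.

**Theorem 4.1.** *There is an $\epsilon>0$ such that, unless P = NP, no polynomial-time algorithm approximates MinGWC within $1+\epsilon$, even on unweighted undirected 3-regular graphs.*

*Proof.* Consider a connected 3-regular graph, and a group $S$ of size $k$ that leaves $u$ of the $3n/2$ edges uncovered. Then
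$$H(S)\ge\mathbb P_\pi(T_S>0)+\mathbb P_\pi(T_S>1)=\frac{n-k}{n}+\frac{2u}{3n},$$
with equality when $u=0$.

Let $k$ be the minimum size of a vertex cover. Then $k\ge n/2$ and $\mathrm{OPT}_k=(n-k)/n$. A $(1+\epsilon)$-approximate group has $u\le\frac32\epsilon(n-k)\le\frac32\epsilon k$. Adding one end of each uncovered edge gives a cover of size at most $(1+\frac32\epsilon)k$.

Trying all $k$ in each component thus approximates vertex cover within $1+\frac32\epsilon$. That problem is APX-hard on 3-regular graphs [3]. ∎

### 4.3 Failure of the Greedy Algorithm

**Theorem 4.2.** *There are unweighted trees with arbitrarily many vertices on which every group of size $3$ containing the best single vertex has GWC $\Omega(n^{4/3})\cdot\mathrm{OPT}_3$. This applies to the output of the exact greedy algorithm DeterMinGWC of [19].*

*Proof.* Join three paths of length $q$ at a center, and attach $q^3$ leaves to the far end of each path. Then $n=\Theta(q^3)$, and the total degree is $d=6(q^3+q)$.

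Take the three far ends as the group. A leaf reaches it in one step. The other vertices outside the group have total stationary mass at most $q^{-2}$ and hitting times at most $q^2$. Hence $\mathrm{OPT}_3\le2$.

On a tree, (3) gives $H(\{v\})=d\sum_e\pi(V_e)^2$, where $V_e$ is the side of edge $e$ not containing $v$. The center lies on the heavier side of every edge, so it is the unique best vertex. Two more vertices leave one branch untouched. Each of the $q$ path edges of that branch has $\pi(V_e)\ge1/4$, so the branch contributes at least $dq/16=\Omega(q^4)$. ∎

## 5 Fast Procedures for Modifying a Group

In this section, we develop three procedures, which remove, add and move vertices. Each changes many vertices at once in $\widetilde O(m)$ time. Throughout, $|S|\ge2$.

### 5.1 Approximation of the Required Quantities

**Lemma 5.1.** *Each of the following can be computed with high probability in $\widetilde O(m)$ time.*

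*(a) Given a partition of $S$ into two sides, the sum of $c_{st}$ over the side opposite to $s$, within additive error $c_s/100$, for all $s\in S$.*

*(b) Estimates of $H(S)$, of all gains $\Delta(v,S)$, and of all $c_s$ and $p_s$.*

*(c) Sets $Z_s$, called cores, with $Z_s(0.95)\subseteq Z_s\subseteq Z_s(0.9)$.*

*(d) Estimates of $R(s,v)$ and of $J_s(v):=\pi_{Z_s}^\top G_{\{v\}}\pi_{Z_s}$, for all $s\in S$ and $v\in Z_s$.*

*Proof.* Merging $S$ into one vertex preserves the Eulerian property. So Lemma 2.1 lets us multiply by $G_S$ and $G_S^\top$. It also gives the harmonic extension $\sum_sy_s\phi_s=y-G_SLy$ of a vector $y$ supported on $S$. We first treat these operations as exact.

(a) Let $f$ be the harmonic extension of the indicator of one side. The required sum is $|(Lf)(s)|$.

(b) For a uniformly random partition, the sum in (a) lies in $[0,c_s]$ and has mean $c_s/2$. By Hoeffding's inequality, $O(\log n)$ partitions give all $c_s$ to any fixed relative accuracy. The loads come from $Lh_S=\pi-\mu^*$ and $L^\top h_S^*=\pi-\mu$, and $H(S)=\pi^\top h_S$.

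For the gains, use (2) and the identity $G_S(v,v)=|\nabla G_Se_v|^2$. By Lemma 2.2, it suffices to compute $O(\log n)$ random combinations of the rows of $\nabla G_S$. Each takes one solve.

(c) Label the members of $S$ by distinct strings of $\lceil\log_2n\rceil$ bits. Extend each bit harmonically and round its value at $x$. This produces at most one candidate $s(x)\in S$, and $s(x)=s$ whenever $\phi_s(x)>0.9$.

Let $f$ be the harmonic extension of independent random signs $y_s$. Then $y_{s(x)}f(x)$ lies in $[-1,1]$ and has mean $\phi_{s(x)}(x)$. Thus $O(\log n)$ trials give this mean within $0.01$ for all $x$, and likewise for the reversed walk. Put $x$ in $Z_{s(x)}$ if both values exceed $0.925$.

(d) Use (1), (3) and a fresh random projection of $\nabla L^\dagger$. Since the cores are disjoint, all required projected vectors can then be formed in $O(n\log n)$ time.

It remains to account for the error of the solver. The symmetric part of $L$ is the Laplacian of a connected graph with weights at least $1/(2mW)$. Hence $L^\dagger$ and all $G_A$ have operator norm $(nW)^{O(1)}$.

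Off $S$, the values $h_S(v)$, $h_S^*(v)$ and $G_S(v,v)$ are at least $1$. Also $\mu_s,\mu_s^*\ge\pi_s$, $c_s=1/G_{S-s}(s,s)$, $R(s,v)\ge1$ for $v\ne s$, and $J_s(v)\ge\pi_x$ for any $x\in Z_s-v$. So each quantity to be estimated is either known to be zero or is at least $(nW)^{-O(1)}$. Solver accuracy $(nW)^{-c}$, for a large constant $c$, therefore suffices. ∎

We use Lemma 5.1 polylogarithmically many times, each time with fresh randomness. In the analysis we replace any incorrect answer by a correct one. With high probability this does not alter the run.

### 5.2 Removing Vertices

Two cheap vertices may be expensive to remove together. A random partition separates enough of them, as in sparsified Cholesky factorization [12].

> **Algorithm 1: Prune$(S,u)$**, where $1\le u\le|S|$
>
> 1. Let $Q$ be the $u$ members of $S$ with the smallest estimated prices.
> 2. Split $S$ uniformly at random into two sides. Accept $s\in Q$ if its value from Lemma 5.1(a) is at least $0.4$ times the estimate of $c_s$.
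> 3. If one side has at least $u/8$ accepted vertices, remove $\lceil u/8\rceil$ of them and return the remaining group. Otherwise go to Step 2.

**Lemma 5.2.** *With high probability, Prune takes $\widetilde O(m)$ time and returns a group $S'$ with*
$$|S'|=|S|-\lceil u/8\rceil,\qquad H(S')\le H(S)+7\sigma_S(u).$$

*Proof.* By symmetry, the sum in Lemma 5.1(a) is at least $c_s/2$ with probability at least $1/2$, and then $s\in Q$ is accepted. So with probability at least $1/3$, at least $u/4$ vertices are accepted, and Step 3 succeeds. Hence $O(\log n)$ trials suffice.

Each removed vertex has $\kappa_s\ge c_s/3$. By Lemma 3.1, the increase is at most $6\sum_{s\in Q}p_s\le7\sigma_S(u)$. ∎

### 5.3 Adding Vertices

We add vertices by threshold sampling, a technique from parallel submodular maximization [5, 10]. It is fast here because Lemma 5.1 evaluates all gains at once.

> **Algorithm 2: Expand$(S,q)$**, where $1\le q=O(n)$ and $S\ne V$
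>
> 1. Let $\theta$ be the estimate of $H(S)$ divided by $5q$. Let $Q$ be the set of vertices with estimated gain at least $\theta$.
> 2. While $Q\neq\varnothing$:
>    - Draw independent uniform vertices from $Q$ and add them to the group.
>    - After $1,2,4,\dots$ draws, estimate all gains. Stop drawing once at most half of $Q$ has estimated gain at least $\theta$.
>    - Keep in $Q$ only the vertices whose last estimated gain is at least $\theta$.
> 3. Return the group. If at any point the total number of draws would exceed $100q$, restart from the input instead.

**Lemma 5.3.** *With high probability, Expand takes $\widetilde O(m)$ time and returns $S'\supseteq S$ with $|S'|\le|S|+100q$. For every $A\subseteq V$ with $|A|\le q$,*
$$H(S')\le H(S\cup A)+\tfrac12H(S).$$

*Proof.* A vertex outside $Q$ had gain at most $2\theta$ when it was excluded, and gains only decrease. At the end, supermodularity gives
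$$H(S')\le H(S'\cup A)+2\theta q\le H(S\cup A)+\tfrac12H(S).$$

Now consider one attempt with no limit on the number of draws. Call a draw *promising* if, just before it, at least half of $Q$ has true gain at least $\theta/2$. A promising draw lowers $H$ by at least $\theta/4$ in conditional expectation. Since $H\ge0$, the expected number of promising draws is at most $4H(S)/\theta$.

The first draw of each iteration of Step 2 is promising. If an iteration makes $b\ge2$ draws, then the test after $b/2$ draws failed, so by supermodularity the first $b/2$ draws were promising. Thus at least half of all draws are promising, and the expected number of draws is at most $8H(S)/\theta\le41q$.

By Markov's inequality, an attempt succeeds with probability more than $1/2$. Each iteration at least halves $|Q|$, so an attempt uses Lemma 5.1 only $O(\log^2n)$ times. ∎

### 5.4 Moving Vertices

The last procedure resembles a step of Lloyd's method [14]. It selects a most central vertex in every core, using one random projection for all of them. Call $v$ *close* to $s\in S$ if $R(s,v)\,c_s\le1/1000$.

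> **Algorithm 3: Recenter$(S)$**
>
> 1. Compute the cores $Z_s$. For each $s$, let $u_s\in Z_s$ minimize the estimate of $J_s$.
> 2. Call $s$ *movable* if the product of the estimates of $R(s,u_s)$ and $c_s$ is at most $1/2000$.
> 3. Return the group $S'$ obtained by replacing every movable $s$ with $u_s$.

The cores are disjoint, so $|S'|=|S|$. If $s$ is movable, then $u_s$ is close to $s$. Otherwise $R(s,u_s)c_s\ge1/4000$.

Write $z_s=\pi(Z_s)$ and $F_s=V\setminus Z_s$. By (5),
$$\mathrm{cap}(s,F_s)\le40c_s. \tag{8}$$
For $a\in Z_s$ we have $J_s(u_s)\le2J_s(a)$. By (3) and the triangle inequality for $\|\cdot\|$,
$$z_s^2R(a,u_s)\le\Big(\sqrt{J_s(a)}+\sqrt{J_s(u_s)}\Big)^2\le6J_s(a). \tag{9}$$

The next lemma shows that the vertices $u_s$ can stand in for members of another group. Its bound does not involve $H(S)$.

**Lemma 5.4.** *Let $I$ be a set of movable vertices and $A$ a nonempty group. Suppose that for each $s\in I$ there is a vertex $a_s\in A$, close to $s$, such that $\phi_s\le1/2$ and $\phi_s^*\le1/2$ on $A-a_s$. Let $A'$ be obtained from $A$ by replacing each $a_s$ with $u_s$. Then $H(A')\le2^8H(A)$.*

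*Proof.* Fix $s\in I$ and write $a=a_s$. By Lemma 2.3(c) and (8),
$$G_{F_s}(a,a)\ge\frac1{40c_s}-\frac1{1000c_s}\ge\frac1{42c_s}.$$
In particular $a\in Z_s$, so $A\cap Z_s=\{a\}$. Both $a$ and $u_s$ are close to $s$, and hence
$$R(a,u_s)\,\mathrm{cap}(a,F_s)\le\frac{2\cdot42}{1000}<\frac18. \tag{10}$$

We first bound the distances moved. Let $x\in Z_s$. Since $\phi_s(x)>0.9$ and $\phi_s\le1/2$ on $(A-a)\cup(S-s)$, the walk from $x$ meets this set before $s$ with probability at most $0.2$. By Lemma 2.3(b) and (8), the walk from $s$ meets $F_s$ before $a$ with probability at most $0.04$. Therefore $\phi_a^A(x)\ge1/2$, and the same holds for the reversed walk.

Now (9) and Lemma 3.4 give
$$\sum_{s\in I}z_s^2R(a_s,u_s)\le30\sum_{s\in I}\pi_{Z_s}^\top G_A\pi_{Z_s}\le30H(A), \tag{11}$$
because the cores are disjoint and $G_A$ is nonnegative.

Next let $U=A\cup\{u_s:s\in I\}$ and $D=\{a_s:s\in I,\ a_s\ne u_s\}$, so that $A'=U\setminus D$. Take $a=a_s\in D$. We have $U\cap Z_s=\{a,u_s\}$. By Lemma 2.3(b) and (10), the walk from $a$ enters $U-a$ at $u_s$ with probability at least $1/2$. In the notation of Lemma 3.1 for the group $U$,
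$$\kappa_a\ge\frac{c_a^U}{2}\ge\frac1{2R(a,u_s)}.$$
Since $H(U)\le H(A)$ and $\bar\mu_a^U\le\bar\mu_a^A$, that lemma gives
$$H(A')\le H(A)+4\sum_{s\in I}(\bar\mu_{a_s}^A)^2R(a_s,u_s).$$

Finally, apply Lemma 3.2 to $A$ with the sets $F_s$. It gives $\bar\mu_{a_s}^A\le z_s+\ell_s$, where $\sum_s\ell_s^2/\mathrm{cap}(a_s,F_s)\le4H(A)$. With (10) and (11), we obtain
$$H(A')\le H(A)+8\cdot30\,H(A)+8\cdot\tfrac18\cdot4\,H(A)=245\,H(A).\qquad∎$$

**Theorem 5.5.** *With high probability, Recenter takes $\widetilde O(m)$ time and returns $S'$ with $H(S')\le2^8H(S)$. Moreover, for every nonempty group $O$ with $|O|\le|S|$, there are sets $B\subseteq S$ and $O'\subseteq O$ such that*
$$\sum_{s\in B}p_s\le2^{18}\big(H(S)+H(O)\big),\qquad|O'|\le3|B|,\qquad H(S'\cup O')\le2^8H(O).$$
*Here the prices are those of $S$.*

*Proof.* The bound on $H(S')$ is Lemma 5.4 with $A=S$, $a_s=s$, and $I$ the set of all movable vertices.

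Let $B_1$ consist of those $s\in S\setminus O$ with $\mathrm{cap}(s,(S\cup O)-s)\le1040c_s$. By (6), their total price is at most $8320(H(S)+H(O))$.

Let $B_2$ consist of the vertices that are not movable. By (9) and Lemma 3.4,
$$\sum_{s\in B_2}\frac{z_s^2}{c_s}\le4000\sum_{s\in B_2}z_s^2R(s,u_s)\le24000\sum_{s\in S}J_s(s)\le120000\,H(S).$$
By Lemma 3.2 and (8), we have $\bar\mu_s\le z_s+\ell_s$ with $\sum_s\ell_s^2/c_s\le160H(S)$. So the total price of $B_2$ is at most $240320\,H(S)$. The set $B=B_1\cup B_2$ therefore satisfies the price bound.

Every $s\in S\setminus B$ has a vertex of $O$ in its core. This is clear if $s\in O$. Otherwise it follows from (8), since $s\notin B_1$ and $S-s\subseteq F_s$.

The sets $\{\phi_s>1/2\}$ are disjoint. So among the vertices $s\notin B$, at most $|O|-|S\setminus B|\le|B|$ have two or more vertices of $O$ in this set. The same holds for the sets $\{\phi_s^*>1/2\}$. Discard both kinds of vertices from $S\setminus B$, and call the rest $I$. Then $|I|\ge|S|-3|B|$.

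Each $s\in I$ has a unique vertex $a_s\in O\cap Z_s$, and $\phi_s,\phi_s^*\le1/2$ on $O-a_s$. If $a_s\ne s$, then $s\notin O$, and subadditivity gives
$$1040c_s<\mathrm{cap}\big(s,(S\cup O)-s\big)\le\frac1{R(s,a_s)}+40c_s .$$
So $a_s$ is close to $s$ in every case.

Let $O'=O\setminus\{a_s:s\in I\}$. Then $|O'|=|O|-|I|\le3|B|$. Lemma 5.4 with $A=O$ produces a subset of $S'\cup O'$ with GWC at most $2^8H(O)$. Monotonicity finishes the proof. ∎

## 6 Nearly Linear Algorithm for the MinGWC Problem

In this section, we combine the three procedures. Put $K=2^{23}$ and $r=978$. We will use the inequalities
$$(8/7)^{120}>K,\qquad 1+2400r<K/2. \tag{12}$$
Such constants exist for a simple reason. Dividing the surplus by $K$ costs a factor polynomial in $K$, while repairing that factor multiplies the surplus by only $O(\log K)$.

> **Algorithm 4: ConstMinGWC$(\mathcal G,k)$**
>
> 1. $S\gets V$.
> 2. While $j:=|S|-k$ is at least $K$, perform a *stage*:
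>    - (a) While $|S|-k>j/K$, set $S\gets\text{Prune}(S,|S|-k)$.
>    - (b) Set $i\gets|S|-k$. If $8i\le|S|$, store $\text{Prune}(S,8i)$, leaving $S$ unchanged.
>    - (c) $S\gets\text{Recenter}(S)$.
>    - (d) Repeat $r$ times: $S\gets\text{Expand}(S,24i)$.
> 3. While $|S|>k$, set $S\gets\text{Prune}(S,|S|-k)$. Then store $S$.
> 4. Return the stored group with the smallest estimated GWC.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be a connected undirected graph, or a strongly connected Eulerian directed graph, with weight ratio $W$. Let $1\le k<n$. With high probability, ConstMinGWC runs in time $m\,\mathrm{polylog}(nW)$ and returns a group $S$ with*
$$|S|=k,\qquad H(S)\le C\cdot\mathrm{OPT}_k .$$

*Proof.* We begin with the sizes and the running time. A call $\text{Prune}(S,|S|-k)$ replaces the surplus $u$ by $u-\lceil u/8\rceil\le7u/8$. By (12), each execution of Step 2(a) or Step 3 makes at most $120$ calls.

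In Step 2(a), every call has $u>j/K\ge1$, and so leaves a positive surplus. Hence $1\le i\le j/K$. After Step 2(d), the surplus is at most $(1+2400r)i<j/2$. There are thus $O(\log n)$ stages, each taking $\widetilde O(m)$ time. Every stored group has exactly $k$ vertices.

We turn to the approximation factor. Let $O$ be an optimal group and write $\mathrm{OPT}=H(O)$. By Lemma 5.2 and (7), a call $\text{Prune}(S,|S|-k)$ multiplies $H(S)+\mathrm{OPT}$ by at most $1+7\cdot32<2^8$.

Consider the condition
$$H(S)+\mathrm{OPT}\le2^{10}\,\mathrm{OPT}. \tag{13}$$
It holds initially, because $H(V)=0$. Suppose it holds at the start of a stage. After Step 2(a),
$$H(S)+\mathrm{OPT}\le2^{970}\,\mathrm{OPT}.$$
Let $B$ and $O'$ be given by Theorem 5.5 for this $S$ and the call in Step 2(c). We distinguish two cases.

*Case 1: $|B|\ge8i$.* Then Step 2(b) stores a group, and $\sigma_S(8i)\le2^{18}(H(S)+\mathrm{OPT})$. By Lemma 5.2, the stored group has GWC at most
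$$(1+7\cdot2^{18})\,2^{970}\,\mathrm{OPT}\le2^{991}\,\mathrm{OPT}.$$

*Case 2: $|B|<8i$.* Then $|O'|\le24i$. The output $S'$ of Step 2(c) satisfies $H(S')\le2^{978}\,\mathrm{OPT}$ and $H(S'\cup O')\le2^8\,\mathrm{OPT}$. Apply Lemma 5.3 with $A=O'$ to each of the $r$ calls in Step 2(d). The resulting group has GWC at most
$$2H(S'\cup O')+2^{-r}H(S')\le513\,\mathrm{OPT}.$$
So (13) holds again at the end of the stage.

Consequently, either some stage stores a group with GWC at most $2^{991}\,\mathrm{OPT}$, or (13) holds when Step 3 begins. In the latter event, Step 3 stores a group with GWC at most $2^{970}\,\mathrm{OPT}$. Allowing for the estimates in Step 4, we may take $C=2^{992}$. ∎

**Corollary 6.2.** *Each of the following can be done with high probability in time $m\,\mathrm{polylog}(nW)$.*

*(a) For a graph as in Theorem 6.1, list $O(\log(nW))$ groups such that, for every $1\le k<n$, one of them has at most $k$ vertices and GWC at most $3C\cdot\mathrm{OPT}_k$.*

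*(b) Approximate MinGWC within a constant factor for an irreducible chain with $m$ transitions, given only $P$ and an upper bound $W$ on the ratios between the positive numbers $\pi_uP_{uv}$.*

*(c) For a graph as in Theorem 6.1 and a positive vector $b$ whose entries have ratios at most $W$, minimize $b^\top G_Sb$ over $|S|=k$ within the factor $C$.*

*Proof.* (a) The values $\mathrm{OPT}_k$ lie between $(nW)^{-O(1)}$ and $(nW)^{O(1)}$. Fix a power of two $X$ in this range. Call a budget *successful* if the estimated GWC of the algorithm's output is at most $1.01CX$, and count the budget $n$ as successful with output $V$.

Binary search finds a successful $k_X$ such that $k_X=1$ or $k_X-1$ is unsuccessful. In the second case $\mathrm{OPT}_{k_X-1}>X$. List the output for $k_X$. Given $k$, take the least $X\ge\mathrm{OPT}_k$. Then $k_X\le k$, and the listed group has GWC at most $1.03CX\le3C\cdot\mathrm{OPT}_k$.

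(b) The lazy chain has mixing time $(nW)^{O(1)}$. So the algorithm of [8], with the solver of [7], computes $\pi$ within error $(nW)^{-c}$ in $\widetilde O(m)$ time, for any fixed $c$. Form the approximate weights $\pi_uP_{uv}$, and make them Eulerian by correcting their imbalance along a spanning tree. For large $c$, each resulting weight is within a factor $1\pm n^{-2}$ of the true one.

By the all-minors matrix-tree theorem, each entry of $G_S$ is a ratio of polynomials in the weights with nonnegative coefficients and degree less than $n$. Hence every $H(S)$ changes by a factor $1+O(1/n)$, and Theorem 6.1 applies.

(c) Let $\gamma=2\max_v\pi_v/b_v$, and add a loop of weight $\gamma b_v-\pi_v$ at each vertex $v$. This makes the stationary distribution proportional to $b$ and changes $L$ only by scaling. The new weight ratio is $(nW)^{O(1)}$. ∎

## 7 Related Work

Mavroforakis, Mathioudakis and Gionis [16] introduced a group centrality based on absorbing random walks, and Xia et al. [19] studied its stationary version. Ma, Garnett and Schneider [15] studied the objective of Corollary 6.2(c) with $b=\mathbf 1$, under the name $\Sigma$-optimality. The guarantees in these works come from supermodularity and concern the decrease of the objective. We know of no published algorithm with a constant-factor guarantee for $H(S)$ itself.

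A related objective is the trace of $G_S$, which defines current flow group closeness [13]. Yalamanchili and Bhaskara [20] connect it to column subset selection and obtain constant factors when the budget may be exceeded. That approach compares with the best low-rank approximation. For a single quadratic form such as $H$, the corresponding lower bound is zero.

Several ideas in our algorithm come from metric clustering. Removing cheap centers is the reverse greedy method, which Chrobak, Kenyon and Young [6] showed is not a constant-factor approximation for $k$-median. The alternative between cheap removals and well-separated pairs of centers appears in the work of Cohen-Addad, Klein and Mathieu [9], and of Fichtenberger, Lattanzi, Norouzi-Fard and Svensson [11], who combine it with moving centers. Those arguments assign each client to a nearest center. Section 3 and Theorem 5.5 provide the replacement needed for hitting times. For shortest-path group closeness, Angriman et al. [4] apply $k$-median local search directly.

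Estimating quadratic forms by random projections and a Laplacian solver is due to Spielman and Srivastava [17]. It was extended to directed commute times in [8] and applied to walk centrality and marginal gains in [19].

## 8 Conclusion

We showed that group walk centrality can be minimized within an absolute constant factor, with the exact budget, by a randomized algorithm running in time $m\,\mathrm{polylog}(nW)$. The bound holds for every $k$ and does not require reversibility. We also showed that the exact greedy algorithm has no constant ratio, and that no approximation scheme exists unless P = NP.

The constant in our proof is far too large to give a practical guarantee, and we report no experiments. Finding the best achievable ratio, and whether a small one is possible in nearly linear time, remains open.
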